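# On Data-Driven Kernel Switching in Parallel Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Markov chain Monte Carlo runs are often tuned by choosing the next transition kernel from their pooled output. Gelfand and Sahu (1994) bounded the distance to equilibrium of a switched chain by a product of eigenvalues. That bound can fail for chains which themselves determine the switch. We prove a bound which permits any selection rule, applied at every iteration to a finite menu of kernels preserving the target, and which reduces to theirs under deterministic switching. The chains are assumed to start independently, at finite chi-square distance from the target.

Suppose there are $m$ chains, menus have size at most $K\ge2$, and every kernel contracts mean zero $L^2$ functions by the factor $e^{-\gamma}$. Put $\rho=\log K/(m\gamma)$. From an equilibrium start, the largest possible variation distance at iteration $t$ has order $\min\{1,\sqrt\rho+\rho\log(1+\gamma t)\}$. The upper bound holds for all $t$ and $0<\gamma\le1$, and the matching lower bound for small $\gamma$ and $t\ge1/\gamma$. Two examples are given.

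**Key words:** Adaptive chains; Entropy; Metropolis algorithm; Parallel chains; Selection bias; Spectral gap; Variation distance.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm for a target distribution $h$ can usually be built from many different transition kernels, and a good choice is seldom known in advance. When $m$ chains are run in parallel it is natural to inspect their output and move all of them to a more promising kernel. Gelfand and Sahu (1994) formalized this strategy. Their Theorem 2 bounds the variation distance after a switch by a product of the convergence rates of the kernels used. They also showed by example that adapting at every iteration can destroy convergence, and so recommended only a few switches.

Two lines of later work are relevant. For deterministic sequences of kernels, Saloff-Coste and Zúñiga (2007, 2009, 2011) obtained product bounds through singular values, without reversibility, and refined them by functional inequalities. For kernels selected from the output there is a large theory which requires the adaptation to die down; see Roberts and Rosenthal (2007), Fort *et al.* (2011), Laitinen and Vihola (2024) and, for parallel chains, Craiu *et al.* (2009). Recent quantitative results share this requirement. The upper bounds of Brown and Rosenthal (2024) assume a rate of diminishing adaptation and a simultaneous drift condition. Those of Hofstadler and Rudolf (2026) assume increasingly rare adaptation and simultaneous Wasserstein contraction.

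Neither line covers parallel chains which are retuned from their own output at every step, with no damping. Special designs keep the joint target exactly invariant (Gilks *et al.* 1994; Hoffman and Sountsov 2022). Otherwise there is a bias, which in practice is regarded as small when $m$ is large (see, e.g., Robnik and Seljak 2026). General results on selection bias (Russo and Zou 2020) give some support. With $K$ choices per step they bound the bias from an equilibrium start by $\{t\log K/(2m)\}^{1/2}$, which says nothing once $t$ is of order $m$.

Our purpose is to extend the product bound to this situation, with no condition on the selection rule. The extension holds on a general state space and for nonreversible kernels, given finite menus and independent starts at finite chi-square distance from $h$. It retains the rates of the kernels actually selected, and it charges each selection its entropy divided by $m$.

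When all kernels contract at rate at least $\gamma\le1$, the resulting bias from an equilibrium start is at most a constant times

$$\sqrt{\frac{\log K}{m\gamma}}+\frac{\log K}{m\gamma}\,\log(1+\gamma t).$$

It therefore stays small for a number of iterations exponential in $m$. For small $\gamma$ and $t\ge1/\gamma$ we show that this expression, truncated at one, is the exact order of the worst case. In particular the logarithm cannot be removed. We know of no earlier result which determines this order.

Several ingredients are borrowed. Entropy as the price of selection is from Russo and Zou (2020). Weighting successive selections differently parallels the multilevel method of Asadi and Abbe (2020). Varying the exponent of a norm, and interchanging norms by Minkowski's inequality, are standard devices in hypercontractivity (Bonami 1970; Gross 1975). The rule in our lower bound resembles the feedback control of collective ratchets in Cao *et al.* (2004). That switching can drive a single chain to infinity is known from Łatuszyński *et al.* (2013).

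Section 2 describes the setting and recalls the earlier bound. Section 3 contains the upper bounds and Section 4 the lower bound. Section 5 applies the results to covariance adaptation and to the pathological example of Gelfand and Sahu.

## 2 Parallel Chains and Switching

### 2.1 Notation and Review

Let $h$ be a probability measure on a measurable space $\mathcal U$. We write $h(\varphi)=\int\varphi\,dh$, and $\mathrm{sd}(\varphi)$ for the standard deviation under $h$. The variation distance is $\|\nu-h\|=\sup_A|\nu(A)-h(A)|$. For a transition kernel $P$ having $h$ as invariant distribution, let

$$\beta(P)=\sup\{\mathrm{sd}(P\varphi):\ \mathrm{sd}(\varphi)\le1\}\le1 .$$

For a reversible matrix this is the second largest eigenvalue in modulus, the quantity $\beta^{(*)}$ of Gelfand and Sahu. Extending a bound of Diaconis and Stroock (1991), they obtained the following.

**Theorem 1** (Gelfand and Sahu): *Let $\mathcal U$ be finite and let $P$ and $\tilde P$ be reversible with respect to $h>0$. For every state $i$ and $1\le s\le t$,*

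$$\Big(\sum_l|(P^s\tilde P^{\,t-s})_{il}-h_l|\Big)^2\le\frac{1-h_i}{h_i}\,\beta(P)^{2s}\beta(\tilde P)^{2(t-s)}.\tag{1}$$

For a starting distribution $h^{(0)}$ put $\chi=\mathrm{sd}(dh^{(0)}/dh)$. A start at state $i$ gives $\chi^2=(1-h_i)/h_i$. Thus (1) is a case of the bound

$$\|h^{(0)}P_1\cdots P_t-h\|\le\tfrac12\,\chi\prod_{s=1}^t\beta(P_s)\tag{2}$$

for a deterministic sequence of kernels preserving $h$; see Saloff-Coste and Zúñiga (2007).

### 2.2 Switching Based on the Output

As a statement about matrices, (1) remains true when $\tilde P$ is random. It need not, however, describe a chain which helped to choose $\tilde P$.

For example, let $h$ be uniform on $\{-1,1\}$, and let $P$ be exact sampling, so that the right side of (1) is zero. After one step of $m$ chains let $\theta=\pm1$ be the sign of their average $\bar u$. Then apply $\tilde P(u;v)=(1+\theta\beta uv)/2$, where $0<\beta<1$. Each chain now has mean $\beta E|\bar u|$, so its distance from $h$ has order $\beta m^{-1/2}$.

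We therefore model the selection explicitly. Let $\Theta_1,\Theta_2,\ldots$ be finite sets of labels. To each string $w_{1:s}\in\Theta_1\times\cdots\times\Theta_s$ attach a kernel $P[w_{1:s}]$ which leaves $h$ invariant. A *switching scheme* consists of states $\mathbf u_j^{(s)}$, $j=1,\ldots,m$, adapted to a filtration $(\mathcal F_s)$, together with labels $\theta_s\in\Theta_s$, such that the following hold.

* **(A1)** The $\mathbf u_j^{(0)}$ are independent, and the average $h^{(0)}$ of their distributions has $\chi<\infty$.
* **(A2)** The label $\theta_s$ is $\mathcal F_{s-1}$-measurable.
* **(A3)** Given $\mathcal F_{s-1}$, the $\mathbf u_j^{(s)}$ are independent with distributions $P_s(\mathbf u_j^{(s-1)};\cdot)$, where $P_s=P[\theta_{1:s}]$.

The rule may thus use the entire past of all chains, as well as auxiliary random numbers. The menu may depend on time and on earlier labels.

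Let $\eta_t$ be the empirical distribution of $\mathbf u_1^{(t)},\ldots,\mathbf u_m^{(t)}$, and let $h^{(t)}=E\eta_t$. This is the distribution of a chain picked at random. It is the distribution of every chain when the chains are treated symmetrically. With $t$ fixed, define the random products

$$b_s=\prod_{r=s}^t\beta(P_r)\quad(1\le s\le t),\qquad b_{t+1}=1 .$$

## 3 Bounds on the Variation Distance

### 3.1 A General Inequality

For each $s$ and $w_{1:s-1}$, choose a probability distribution $p_s(\cdot\mid w_{1:s-1})$ on $\Theta_s$ such that

$$I_s=-\log p_s(\theta_s\mid\theta_{1:s-1})$$

is almost surely finite. The uniform choice gives $I_s=\log|\Theta_s|$. If $p_s$ is the true conditional distribution, then $EI_s$ is the Shannon entropy of $\theta_s$ given the earlier labels.

**Theorem 2:** *Consider any switching scheme and any constants $\lambda_1\ge\cdots\ge\lambda_{t+1}>0$. Put $\lambda_{t+2}=0$ and*

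$$\Delta=\frac12\,\chi e^{\lambda_1}b_1+\frac1m\sum_{s=1}^t\frac{I_s}{\lambda_s}+\frac18\sum_{s=1}^{t+1}\big(e^{2\lambda_s}-e^{2\lambda_{s+1}}\big)b_s^2 .\tag{3}$$

*Then, for every measurable $\varphi:\mathcal U\to[0,1]$,*

$$E\exp\big[m\lambda_{t+1}\{\eta_t(\varphi)-h(\varphi)-\Delta\}\big]\le1 .\tag{4}$$

*In particular, $\|h^{(t)}-h\|\le E\Delta$.*

**Proof:** We first study a backward recursion along a fixed string of labels, and then account for the selection of the string.

*Step 1: a fixed string.* Fix $w=w_{1:t}$. In this step $P_s$ and $b_s$ are evaluated at $w$. Put $V_t=\varphi$ and

$$V_{s-1}=\frac1{\lambda_{s+1}}\log P_se^{\lambda_{s+1}V_s}\quad(s=t,\ldots,1),\qquad v=\frac1{\lambda_1}\log h^{(0)}(e^{\lambda_1V_0}).\tag{5}$$

All these quantities take values in $[0,1]$. We claim that

$$v\le h(\varphi)+\frac12\chi e^{\lambda_1}b_1+\frac18\sum_{s=1}^{t+1}\big(e^{2\lambda_s}-e^{2\lambda_{s+1}}\big)b_s^2 .\tag{6}$$

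For $V:\mathcal U\to[0,1]$ and $\lambda>0$, let $F=e^{\lambda V}/h(e^{\lambda V})$ and define

$$A(V,\lambda)=\lambda^{-1}\log h(e^{\lambda V}),\qquad S(V,\lambda)=\lambda^{-1}\mathrm{sd}(F).$$

At $\lambda=0$ these extend continuously to $h(V)$ and $\mathrm{sd}(V)$. We use three facts.

(i) If $P$ preserves $h$ and $V'=\lambda^{-1}\log Pe^{\lambda V}$, then $A(V',\lambda)=A(V,\lambda)$ and $S(V',\lambda)\le\beta(P)S(V,\lambda)$. This is immediate from the definitions.

(ii) If $\lambda'\ge\lambda$, then $S(V,\lambda')\le e^{\lambda'-\lambda}S(V,\lambda)$. Indeed, for $0\le x\le y\le1$,

$$\frac{e^{\lambda'y}-e^{\lambda'x}}{\lambda'}=\int_x^ye^{\lambda'z}dz\le e^{\lambda'-\lambda}\,\frac{e^{\lambda y}-e^{\lambda x}}{\lambda}.$$

Now write each variance as half the mean squared difference of two independent copies, and use $h(e^{\lambda'V})\ge h(e^{\lambda V})$.

(iii) $\partial A/\partial\lambda=\lambda^{-2}h(F\log F)\le\lambda^{-2}h\{F(F-1)\}=S(V,\lambda)^2$.

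Since $\mathrm{sd}(\varphi)\le1/2$, fact (ii) gives $S(V_t,\lambda)\le e^\lambda/2$ for all $\lambda\ge0$. Backward induction, using (i) at $\lambda_{s+1}$ and then (ii), gives

$$S(V_{s-1},\lambda)\le\tfrac12e^\lambda b_s\qquad(\lambda\ge\lambda_{s+1},\ 1\le s\le t+1).$$

Integrating (iii), we obtain

$$A(V_{s-1},\lambda_s)-A(V_{s-1},\lambda_{s+1})\le\tfrac18\big(e^{2\lambda_s}-e^{2\lambda_{s+1}}\big)b_s^2 .$$

By (i), $A(V_{s-1},\lambda_{s+1})=A(V_s,\lambda_{s+1})$ for $s\le t$. The left sides therefore sum to $A(V_0,\lambda_1)-h(\varphi)$.

Finally take the $F$ belonging to $(V_0,\lambda_1)$. The Cauchy–Schwarz inequality gives $h^{(0)}(F)\le1+\chi\,\mathrm{sd}(F)$. Hence

$$v=A(V_0,\lambda_1)+\lambda_1^{-1}\log h^{(0)}(F)\le A(V_0,\lambda_1)+\chi S(V_0,\lambda_1),$$

and (6) follows.

*Step 2: selection.* Write $V_s^w$ and $v^w$ for the quantities in (5). For $\mathbf x\in\mathcal U^m$ put

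$$Z_s(w,\mathbf x)=\sum_{j=1}^m\{V_s^w(x_j)-v^w\}.$$

For a function $Z$ of $w_{1:r}$, and possibly of $\mathbf x$, eliminate the last label by setting

$$(\mathcal L_rZ)(w_{1:r-1})=\frac1{\lambda_r}\log\sum_{w_r}p_r(w_r\mid w_{1:r-1})\,e^{\lambda_rZ(w_{1:r})} .$$

The operator $\mathcal L_r$ is monotone and maps zero to zero. Let $\Psi_s=\mathcal L_{s+1}\cdots\mathcal L_tZ_s$, a bounded function of $(w_{1:s},\mathbf x)$, with $\Psi_t=Z_t$.

Fix $1\le s\le t$, a string $w_{1:s}$ and a point $\mathbf x$. For bounded $Y$ on $\mathcal U^m$ let

$$\mathcal EY=\frac1{\lambda_{s+1}}\log\int e^{\lambda_{s+1}Y(\mathbf y)}\prod_{j=1}^mP[w_{1:s}](x_j;dy_j).$$

If $r\ge s+1$, then $\lambda_{s+1}/\lambda_r\ge1$. The triangle inequality in $L^{\lambda_{s+1}/\lambda_r}$, applied to the sum defining $\mathcal L_r$, gives $\mathcal E\mathcal L_rZ\le\mathcal L_r\mathcal EZ$. Also, by (5), $\mathcal EZ_s(w,\cdot)=Z_{s-1}(w,\mathbf x)$ for every $w$ extending $w_{1:s}$. Moving $\mathcal E$ inward one operator at a time yields

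$$\begin{aligned}\mathcal E\Psi_s(w_{1:s},\cdot)&\le(\mathcal L_{s+1}\cdots\mathcal L_tZ_{s-1})(w_{1:s},\mathbf x)\\&\le\Psi_{s-1}(w_{1:s-1},\mathbf x)-\lambda_s^{-1}\log p_s(w_s\mid w_{1:s-1}).\end{aligned}\tag{7}$$

The second inequality keeps a single term of the sum defining $\mathcal L_s$.

Now define

$$Y_s=\Psi_s\big(\theta_{1:s},\mathbf u_1^{(s)},\ldots,\mathbf u_m^{(s)}\big)-\sum_{r=1}^sI_r/\lambda_r .$$

By (A2), (A3) and (7),

$$E\big(e^{\lambda_{s+1}Y_s}\mid\mathcal F_{s-1}\big)\le e^{\lambda_{s+1}Y_{s-1}}.$$

For $s=0$, define $\mathcal E$ using $\lambda_1$ and the product of the starting distributions. Concavity of the logarithm gives $\mathcal EZ_0(w,\cdot)\le0$ for every $w$. The same interchange then gives $Ee^{\lambda_1Y_0}\le1$.

By Jensen's inequality, all of these bounds persist when the exponent is lowered to $\lambda_{t+1}$. Hence $Ee^{\lambda_{t+1}Y_t}\le1$. On the other hand, (6) shows that

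$$Y_t=m\{\eta_t(\varphi)-v^{\theta_{1:t}}\}-\sum_{s=1}^tI_s/\lambda_s\ \ge\ m\{\eta_t(\varphi)-h(\varphi)-\Delta\}.$$

This proves (4). Jensen's inequality now gives $h^{(t)}(\varphi)-h(\varphi)\le E\Delta$, and we take the supremum over indicator functions. ∎

Theorem 2 contains Theorem 1. For deterministic labels we may take every $I_s=0$ and let every $\lambda_s$ tend to zero. This gives (2), and hence (1), with the same constant.

Suppose instead that $P$ is run for $s<t$ steps, and that $\tilde P$ is then selected from $K$ candidates using the output. Only $I_{s+1}=\log K$ is nonzero. Take $\lambda_1=\cdots=\lambda_{s+1}=\lambda$ and let the remaining constants tend to zero. For every $\lambda>0$ we obtain

$$\|h^{(t)}-h\|\le\frac12\chi e^\lambda\beta(P)^sE\{\beta(\tilde P)^{t-s}\}+\frac{\log K}{m\lambda}+\frac{e^{2\lambda}-1}8\,E\{\beta(\tilde P)^{2(t-s)}\}.\tag{8}$$

This version of (1) applies to the chains which made the selection. With $\lambda=m^{-1/2}$ it gives the correct order in $m$ for the example of Section 2.2.

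### 3.2 Switching at Every Iteration

We now give large constants $\lambda_s$ to early selections, so that they cost little.

**Theorem 3:** *Consider a switching scheme with $|\Theta_s|\le K$ for all $s$, where $K\ge2$. Suppose every kernel satisfies $\beta(P)\le e^{-\gamma}$, where $0<\gamma\le1$. Put $\rho=\log K/(m\gamma)$.*

*(a) For all $t\ge1$,*

$$\|h^{(t)}-h\|\le\tfrac12\chi\big(1+\sqrt\rho\,e^{\gamma t/2}\big)\,E\prod_{s=1}^t\beta(P_s)+4\sqrt\rho+4\rho\log(1+\gamma t).\tag{9}$$

*(b) Fix $t\ge1$, $\varphi:\mathcal U\to[0,1]$ and $z>0$, and put $\delta=(\rho+z/m)^{1/2}$. With probability at least $1-2e^{-z}$,*

$$|\eta_t(\varphi)-h(\varphi)|\le\tfrac12\chi\big(1+\delta e^{\gamma t/2}\big)\prod_{s=1}^t\beta(P_s)+4\delta+4\rho\log(1+\gamma t).$$

*(c) Suppose $\mathcal U$ is finite and $h_*=\min_ih_i>0$. For all $t\ge\gamma^{-1}\log\{1/(h_*\sqrt\rho)\}$,*

$$\|h^{(t)}-h\|\le9\sqrt\rho+4\rho\log\log(e/h_*).\tag{10}$$

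**Proof:** Let $0<\delta\le1$. In Theorem 2 take uniform $p_s$ and

$$\lambda_s=\log(1+x_s),\qquad x_s=\delta e^{\gamma(t+1-s)/2}\qquad(1\le s\le t+1).\tag{11}$$

We have $\log(1+e^y)\ge e^y\log2$ for $y\le0$, and $\log(1+e^y)\ge(1+y)/2$ for $y\ge0$. Comparison with an integral gives

$$\sum_{s=1}^t\frac1{\lambda_s}\le\frac2\gamma\int_{\log\delta}^{\gamma t/2}\frac{dy}{\log(1+e^y)}\le\frac1\gamma\Big\{\frac3\delta+4\log(1+\gamma t)\Big\}.$$

Set $x_{t+2}=0$, and note that $b_s\le(\delta/x_s)^2\le1$. The last term in (3) equals

$$\frac14\sum_{s=1}^{t+1}\int_{x_{s+1}}^{x_s}(1+x)\,b_s^2\,dx\le\frac14\int_0^\infty(1+x)\min\{1,(\delta/x)^4\}\,dx=\frac\delta3+\frac{\delta^2}4\le\delta .$$

Consequently

$$\Delta\le\tfrac12\chi(1+\delta e^{\gamma t/2})\,b_1+3\rho/\delta+\delta+4\rho\log(1+\gamma t).\tag{12}$$

Part (a) is trivial if $\rho>1$. Otherwise take $\delta=\sqrt\rho$ in (12).

Part (b) is trivial if $\delta>1$. Otherwise apply (4) and Markov's inequality to $\varphi$ and to $1-\varphi$. With the stated probability, $|\eta_t(\varphi)-h(\varphi)|\le\Delta+z/(m\lambda_{t+1})$. Since $\lambda_{t+1}\ge\delta\log2$, we have $3\rho/\delta+z/(m\lambda_{t+1})\le3\delta$, and (12) gives the claim.

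For (c) we may assume $\rho<1$. Let $T=\lceil\gamma^{-1}\log\{1/(h_*\sqrt\rho)\}\rceil$, so that $T\le t$. Condition on the states at time $t-T$ and on $\theta_{1:t-T}$. The last $T$ steps form a switching scheme with deterministic starts and $\chi\le h_*^{-1/2}$. Apply (a) to this scheme. Its first term is at most

$$\tfrac12h_*^{-1/2}\big(e^{-\gamma T}+\sqrt\rho\,e^{-\gamma T/2}\big)\le\sqrt\rho .$$

With $y=\log(1/\sqrt\rho)$ we have $1+\gamma T\le(2+y)\log(e/h_*)$ and $\log(2+y)\le e^y$. Thus

$$\rho\log(1+\gamma T)\le\sqrt\rho+\rho\log\log(e/h_*).$$

Averaging over the conditioning gives (10). ∎

The number $\gamma$ need only be a lower bound on the rates in the menu. The first term of (9) retains the rates of the kernels actually used. A rule which finds faster kernels is therefore rewarded, as in Theorem 1, while the other two terms are the same for every rule.

### 3.3 Additional Remarks

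Kernels indexed by a continuous parameter can be treated by rounding the parameter in the analysis, with the algorithm left unchanged. Write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Corollary:** *In the setting of Theorem 3, suppose that in (A3) the chains move by an $\mathcal F_{s-1}$-measurable random kernel $Q_s$ in place of $P_s$. Suppose that $\mathrm{KL}\{Q_s(\mathbf u;\cdot)\,\|\,P_s(\mathbf u;\cdot)\}\le\kappa$ for all $\mathbf u$ and $s$. Then (9) holds with $\rho=(\log K+2m\kappa)/(m\gamma)$.*

**Proof:** Inequality (7) involves only the kernels $P[\cdot]$, so it still holds. Apply the entropy inequality

$$\nu(Y)\le\lambda^{-1}\{\mathrm{KL}(\nu\|\mu)+\log\mu(e^{\lambda Y})\}$$

to the two product transition measures, with $\lambda=\lambda_{s+1}$. It gives $E(Y_s\mid\mathcal F_{s-1})\le Y_{s-1}+m\kappa/\lambda_{s+1}$. Since $EY_0\le0$, it follows that

$$\|h^{(t)}-h\|\le E\Delta+\kappa\sum_{s=1}^t1/\lambda_{s+1}.$$

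Under (11), concavity gives $\lambda_s\le e^{\gamma/2}\lambda_{s+1}\le2\lambda_{s+1}$ for $s\le t$. The proof of (9) therefore applies with $\log K$ replaced by $\log K+2m\kappa$. ∎

These are worst-case bounds, and a particular rule may have much smaller bias. Unlike results for diminishing adaptation, they do not assert that $h^{(t)}\to h$ for fixed $m$, which is false in this generality. We make no claim of optimality for the factor multiplying $\chi$ in (9), nor for schemes which stop switching early.

## 4 Sharpness of the Bounds

From an equilibrium start $\chi=0$, and only the last two terms of (9) remain. Both are needed, even in the finite reversible setting of Theorem 1.

**Theorem 4:** *There are universal constants $c,\gamma_0>0$ with the following property. Let $m\ge1$, $K\ge2$, $0<\gamma\le\gamma_0$ and $t\ge1/\gamma$. Then there is a switching scheme satisfying the hypotheses of Theorem 3, with a finite state space, reversible kernels and independent starts from $h$, for which*

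$$\|h^{(t)}-h\|\ge c\,\min\{1,\ \sqrt\rho+\rho\log(1+\gamma t)\}.\tag{13}$$

*If $K\ge3$, at most $K$ distinct kernels are needed for the whole run.*

**Proof:** We take $\gamma_0=10^{-9}$ and make no attempt to optimize constants. We work on a countable space and truncate it at the end. Put

$$\epsilon=\sqrt{32\gamma},\qquad q=e^{-\epsilon},\qquad k=\max\{1,\lfloor\log_2(K-1)\rfloor\}.$$

Then $\epsilon^2\le10^{-7}$, $2^k\le K$ and $k\ge\frac12\log K$. Also $2^k+1\le K$ when $K\ge3$.

*Step 1: the kernels.* A state $(x,i,\xi)$ consists of a *level* $x\in\{0,1,\ldots\}$ and a *mark* $(i,\xi)\in\{1,\ldots,k\}\times\{-1,1\}$. Under $h$ the level has distribution $g(x)=(1-q)q^x$, and the mark is uniform and independent of the level.

On levels, let $T_+$ move up by one with probability $q$ and otherwise stay. Let $T_-$ move down by one, except at $0$, where it stays. Then $G=(T_++T_-)/2$ is reversible with respect to $g$.

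Write $\nabla F(x)=F(x+1)-F(x)$, and let $\|\cdot\|_g$ be the norm of $L^2(g)$. The Dirichlet form of $G$ is $\frac q2\|\nabla F\|_g^2$. In the identity

$$F(x)-F(0)=\sum_{n\ge1}1\{x\ge n\}\nabla F(x-n),$$

the $n$th term has norm at most $q^{n/2}\|\nabla F\|_g$. Hence $\mathrm{Var}_gF\le q(1-\sqrt q)^{-2}\|\nabla F\|_g^2$. The spectral gap of $G$ is thus at least $(1-\sqrt q)^2/2\ge\epsilon^2/16$. Every holding probability is at least $(1-q)/2$, so the spectrum is bounded below by $-q$. It follows that $\beta(G)\le1-\epsilon^2/16$.

Let $R$ move the level by $G$ and independently draw a fresh uniform mark. Then $R$ is reversible and $\beta(R)=\beta(G)\le e^{-\gamma}$.

For $\sigma\in\{-1,1\}^k$, let $M_\sigma$ be the Metropolis kernel with proposal

$$(x,i,\xi)\mapsto(x+\sigma_i\xi,\ i,\ -\xi),$$

a negative level being rejected. The proposal is an involution, so $M_\sigma$ is reversible. It moves the level by $T_{\sigma_i\xi}$. Put $P_\sigma=(R+M_\sigma)/2$. This kernel is reversible, and

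$$\beta(P_\sigma)\le1-\epsilon^2/32\le e^{-\gamma}.$$

*Step 2: steering.* A *round* consists of a transition by a selected $P_\sigma$, followed by a transition by $R$. At the start of each round the marks $(i_j,\xi_j)$ of the chains are i.i.d. uniform and independent of their levels $x_j$. Extra transitions by $R$ at the beginning of the run preserve the joint starting distribution, and so merely delay a scheme. There is room for $n=\lfloor t/2\rfloor$ rounds, and $n\epsilon^2\ge10\gamma t\ge10$.

Let $\varphi$ be a bounded function of the level, and put $\psi=\frac14(T_+-T_-)G\varphi$. From $(x,i,\xi)$, the expected value of $\varphi$ after a round using $\sigma$ is

$$G^2\varphi(x)+\sigma_i\xi\,\psi(x).$$

To *steer* a set $J$ of chains, compute

$$D_i=\sum_{j\in J:\ i_j=i}\xi_j\psi(x_j),$$

and choose $\sigma_i=-1$ if $D_i>0$ and $\sigma_i=1$ otherwise. For $j\notin J$ the sign $\sigma_{i_j}\xi_j$ is fair and independent of $x_j$. The level of such a chain therefore moves by $G^2$.

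Suppose $|J|\le N$, and let $N_i$ count the $j\in J$ with $i_j=i$. A weighted sum $D$ of independent fair signs satisfies $ED^4\le3(ED^2)^2$, so Hölder's inequality gives $E|D|\ge(ED^2/3)^{1/2}$. Combining this with the Cauchy–Schwarz inequality,

$$E\Big(\sum_i|D_i|\ \Big|\ (x_j,i_j)_{j\le m}\Big)\ge\sum_{j\in J}\frac{|\psi(x_j)|}{(3N_{i_j})^{1/2}} .$$

Since $EN_{i_j}\le1+N/k$, Jensen's inequality shows that the levels $x_j'$ after the round satisfy

$$E\sum_{j\in J}\varphi(x_j')\le E\sum_{j\in J}\big\{G^2\varphi(x_j)-\omega_N|\psi(x_j)|\big\},\qquad\omega_N=\{3(1+N/k)\}^{-1/2}.\tag{14}$$

*Step 3: the square root term.* Take $\varphi(x)=F(\epsilon x)$, where $F(y)=e^{-y}-\frac12e^{-2y}$. On $[0,\infty)$ the function $F$ decreases from $1/2$ to $0$, with $F'(0)=0$, $|F'|\le1/4$ and $|F''|\le1$. For $x\ge1$,

$$G\varphi(x)-\varphi(x)=\tfrac12\{\nabla\varphi(x)-\nabla\varphi(x-1)\}-\tfrac12(1-q)\nabla\varphi(x),$$

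while at $x=0$ this difference is $\frac q2\nabla\varphi(0)$. Thus $|G\varphi-\varphi|\le\epsilon^2$ and $|G^2\varphi-\varphi|\le2\epsilon^2$ everywhere.

The set $C=\{x:1\le\epsilon x\le2\}$ has $g(C)\ge e^{-1-\epsilon}-e^{-2}\ge1/5$. On $[1,3]$ we have $|F'|\ge0.047$. Since $\varphi$ is decreasing, for $x\in C$,

$$|\psi(x)|\ge\tfrac q4|\nabla\varphi(x)|-\epsilon^2/2\ge\epsilon/100 .$$

Steer all $m$ chains in each of $n$ rounds, and let $B=\max_{r\le n}\|h^{(2r)}-h\|$. Because $g(G^2\varphi-\varphi)=0$, (14) gives

$$h^{(2r+2)}(\varphi)-h^{(2r)}(\varphi)\le4\epsilon^2B-\frac{\omega_m\epsilon}{100}\Big(\frac15-B\Big)\qquad(0\le r<n).$$

The left sides sum to at least $-B$, and $1/n\le\epsilon^2$. Therefore $5\epsilon^2B\ge\omega_m\epsilon(1/5-B)/100$, which implies

$$B\ge\min\{1/10,\ \omega_m/(5000\epsilon)\}.$$

As $\omega_m\ge6^{-1/2}\min\{1,(k/m)^{1/2}\}$, this is at least a universal multiple of $\min\{1,\sqrt\rho\}$. Delaying the scheme makes the distance $B$ occur at time $t$.

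*Step 4: the logarithmic term.* Here we push successive groups of chains so high that they have not returned by time $t$. Take $\varphi(x)=q^x$. Direct calculation gives

$$G\varphi(0)=1-\tfrac12q(1-q),\qquad G\varphi(x)=\{1+(1-q)\sinh\epsilon\}\,q^x\quad(x\ge1).$$

Hence $G\varphi\le(1+2\epsilon^2)\varphi$ and $G^2\varphi\le e^{4\epsilon^2}\varphi$.

Also $G\varphi(0)-G\varphi(1)=\frac12(1-q)(1-q+q^2)$, so that $G\varphi(x)-G\varphi(x+1)\ge\frac38(1-q)q^x$ for all $x\ge0$. It follows that

$$|\psi|\ge\tfrac3{32}\,q(1-q)\,\varphi\ge\epsilon\varphi/50 .$$

Let $N=\lfloor10^{-7}k/\epsilon^2\rfloor$. Then $N\ge1$ and $\omega_N\ge700\epsilon$. Consider a set $J$ with $|J|\le N$. By (14), a round which steers $J$ multiplies $E\sum_{j\in J}\varphi(x_j)$ by at most

$$e^{4\epsilon^2}-14\epsilon^2\le e^{-6\epsilon^2}.$$

A round which steers a set disjoint from $J$ multiplies it by at most $e^{4\epsilon^2}$.

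Put $n_0=\lceil\epsilon^{-2}\rceil$ and $\Lambda=\lfloor\log_2(n/n_0)\rfloor$. Since $n/n_0\ge5\gamma t$ and $\gamma t\ge1$, we have $\Lambda\ge\log(1+\gamma t)$. Choose disjoint sets $J_1,\ldots,J_\Lambda$, each of size at most $N$, with total size $\min(m,\Lambda N)$. Number the rounds backward from time $t$. Steer $J_l$ in the rounds numbered $2^{l-1}n_0+1,\ldots,2^ln_0$, and steer the empty set in the remaining rounds.

Until its turn comes, each chain in $J_l$ has level distribution $g$. The group is then steered for $2^{l-1}n_0$ rounds and left alone for equally many. At time $t$, therefore,

$$E\sum_{j\in J_l}\varphi(x_j)\le\exp(-2^ln_0\epsilon^2)\,|J_l|\,g(\varphi)\le e^{-2}|J_l|\,g(\varphi).$$

Chains belonging to no group keep the level distribution $g$. Since $g(\varphi)=1/(1+q)\ge1/2$,

$$\|h^{(t)}-h\|\ge\tfrac12(1-e^{-2})\min\{1,\Lambda N/m\}.$$

This is at least a universal multiple of $\min\{1,\rho\log(1+\gamma t)\}$. The better of the schemes in Steps 3 and 4 satisfies (13) with some universal constant $c'\le1$.

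*Step 5: truncation.* Restrict the levels to $0,\ldots,L$, condition $h$ on this set, and reject moves above $L$. Keep the same selection rule. Step 1 remains valid with $\nabla F(L)=0$.

In both systems, all starting levels are at most $L-t$ with probability at least $1-mq^{L-t}$. Given this event, the two systems have the same distribution up to time $t$. The two targets differ by $q^{L+1}$ in variation distance. Thus truncation changes $\|h^{(t)}-h\|$ by at most $2mq^{L-t}$.

Take $L=t+\lceil\epsilon^{-1}\log(4m^2/c')\rceil$, so that the change is at most $c'/(2m)$. The minimum in (13) is at least $1/m$, so (13) holds with $c=c'/2$. ∎

Relabeling the chains at random before the run gives every individual chain the distribution $h^{(t)}$ in (13).

The construction also shows that the double logarithm in (10) has the right order. For $t\ge mk/\gamma^2$, the truncated space has $\log\log(e/h_*)$ at most a universal multiple of $\log(1+\gamma t)$. By delaying the scheme, the distance (13) can be produced at any later time.

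Theorems 3 and 4 together determine how many chains are required. Assume an equilibrium start, $\gamma\le\gamma_0$ and $t\ge1/\gamma$. To guarantee distance at most $\alpha<c$ at time $t$ for every scheme, it is necessary and sufficient, up to universal constants, that

$$m\ \ge\ \frac{\log K}{\gamma}\Big\{\frac1{\alpha^2}+\frac{\log(1+\gamma t)}{\alpha}\Big\}.$$

## 5 Two Examples

### 5.1 Adapting a Proposal Covariance

Gelfand and Sahu simulate a random walk Metropolis algorithm whose proposal covariance is replaced, once, by the sample covariance of the parallel chains. We allow a replacement at every iteration, by any rule, provided that the eigenvalues are kept in a fixed interval.

Let $h$ have a positive density on $\mathbb R^d$, and let $P_\Sigma$ be the Metropolis kernel with $N(0,\Sigma)$ increments. Assume (A1), and suppose that each selected covariance lies in

$$\mathcal S=\{\Sigma:\ c_1\mathbf I\le\Sigma\le c_2\mathbf I\},\qquad0<c_1<c_2 .$$

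Assume also that $\beta(P_\Sigma)\le e^{-\gamma}$ on $\mathcal S$, with $0<\gamma\le1$.

Such a $\gamma$ exists whenever $\beta(P_{c_1\mathbf I})<1$. Indeed, the $N(0,\Sigma)$ density is at least $a=(c_1/c_2)^{d/2}$ times the $N(0,c_1\mathbf I)$ density. So $P_\Sigma$ is a mixture of $P_{c_1\mathbf I}$, with weight $a$, and another Metropolis kernel with symmetric increments. This gives $1-\beta(P_\Sigma)\ge a\{1-\beta(P_{c_1\mathbf I})\}$.

Put $D=d(d+1)/2$ and $\tau=1/(2\sqrt m)$. Take a maximal subset of $\mathcal S$ whose points are more than $c_1\tau$ apart in operator norm. Comparison of volumes bounds its size by

$$\{1+2c_2/(c_1\tau)\}^D\le(5\sqrt m\,c_2/c_1)^D.$$

Label each selected $\Sigma$ by a nearest point $\Sigma'$ of this subset. The eigenvalues $\mu_i$ of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ satisfy $|\mu_i-1|\le\tau\le1/2$. Therefore

$$\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\Sigma')\}=\frac12\sum_{i=1}^d(\mu_i-1-\log\mu_i)\le\frac{d\tau^2}2=\frac d{8m}.$$

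The acceptance step does not involve $\Sigma$, so the same bound holds for the two Metropolis kernels from any state. The Corollary now gives (9) with

$$\rho=\frac{d(d+1)}{2m\gamma}\,\log\frac{7c_2\sqrt m}{c_1}.$$

The product in (9) is taken over the rounded covariances and is at most $e^{-\gamma t}$. We do not know whether the factor $\log m$ in this value of $\rho$ is necessary.

### 5.2 The Pathological Example Revisited

Gelfand and Sahu report an example of G. O. Roberts in which $h$ is bivariate normal with correlation $r\in(0,1)$. At each iteration one chooses between a Gibbs sweep and exact sampling, according to the sign of the first coordinate. For a single chain with $r=0.9$, their simulation puts the probability that this coordinate is positive near $0.76$ rather than $0.5$.

The Gibbs sweep is a product of two conditional expectations. Its $\beta$ is at most the maximal correlation of the two coordinates, which equals $r$ (Gebelein 1941). Exact sampling has $\beta=0$. Theorem 3 does not require reversibility, so it applies with $K=2$ and $\gamma=1-r$.

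Let $m$ chains start independently from $h$ and share the choice of kernel, made by any rule at all. Then, for all $t$,

$$\|h^{(t)}-h\|\le4\sqrt{\frac{\log2}{m(1-r)}}+\frac{4\log2}{m(1-r)}\,\log\{1+(1-r)t\}.$$

For fixed $r$, the bias thus tends to zero as $m\to\infty$ whenever $\log t=o(m)$, although adaptation takes place at every step.

## References

[1] Asadi, A. R. and Abbe, E. (2020). Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *Journal of Machine Learning Research* **21**. arXiv:1906.11148.

[2] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* **20** 335-402.

[3] Brown, A. and Rosenthal, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, revised 2026.

[4] Cao, F. J., Dinis, L. and Parrondo, J. M. R. (2004). Feedback control in a collective flashing ratchet. *Physical Review Letters* **93** 040603.

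[5] Craiu, R. V., Rosenthal, J. S. and Yang, C. (2009). Learn from thy neighbor: parallel-chain and regional adaptive MCMC. *Journal of the American Statistical Association* **104** 1454-1466.

[6] Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability* **1** 36-61.

[7] Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *The Annals of Statistics* **39** 3262-3289.

[8] Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* **21** 364-379.

[9] Gelfand, A. E. and Sahu, S. K. (1994). On Markov chain Monte Carlo acceleration. Technical Report 480, Department of Statistics, Stanford University.

[10] Gilks, W. R., Roberts, G. O. and George, E. I. (1994). Adaptive direction sampling. *The Statistician* **43** 179-189.

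[11] Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* **97** 1061-1083.

[12] Hoffman, M. D. and Sountsov, P. (2022). Tuning-free generalized Hamiltonian Monte Carlo. *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*.

[13] Hofstadler, J. and Rudolf, D. (2026). Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.

[14] Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

[15] Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *The Annals of Applied Probability* **23** 66-98.

[16] Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* **44** 458-475.

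[17] Robnik, J. and Seljak, U. (2026). Faster parallel MCMC: Metropolis adjustment is best served warm. arXiv:2601.16696.

[18] Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory* **66** 302-323.

[19] Saloff-Coste, L. and Zúñiga, J. (2007). Convergence of some time inhomogeneous Markov chains via spectral techniques. *Stochastic Processes and their Applications* **117** 961-979.

[20] Saloff-Coste, L. and Zúñiga, J. (2009). Merging for time inhomogeneous finite Markov chains, Part I: singular values and stability. *Electronic Journal of Probability* **14** 1456-1494.

[21] Saloff-Coste, L. and Zúñiga, J. (2011). Merging for inhomogeneous finite Markov chains, Part II: Nash and log-Sobolev inequalities. *The Annals of Probability* **39** 1161-1203.
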